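# Between Info-Clustering and Strong Communities: A Dichotomy for Clustering Convex Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A coalition in a convex game can be called cohesive when its net worth exceeds the pooled net worths of its parts, however it is split. Pooling by the maximum gives strong communities, and pooling by addition gives info-clustering. We consider every continuous, monotone, commutative and associative pooling operation that has −∞ as neutral element, and prove a dichotomy. If the operation is 1-Lipschitz in each argument, the communities form a dendrogram, and any one level is found with fewer than 2n submodular function minimizations. If it is not, communities can overlap, and deciding whether one exists takes exponentially many evaluations of the game. The first case includes the ℓp norms, which give a continuum of hierarchies joining the two known ones. For each fixed integer p ≥ 2, and graphs with polynomially bounded nonnegative integer weights, we compute the ℓp hierarchy exactly on a polynomially fine grid of thresholds in randomized almost-linear time.**

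## I. Introduction

Community detection asks for groups whose members are tied more closely to each other than to the rest of a network. Many objectives for this task are NP-hard, and their optimal solutions at different resolutions need not be nested.

Two methods based on supermodular functions avoid both difficulties. Zhao, Al-Bashabsheh and Chan [1] define the strength of a coalition from the core of a convex game, and show that the resulting *strong communities* form a dendrogram. *Info-clustering* [2] obtains a dendrogram from the principal sequence of partitions [3], as does minimum average cost clustering [4]. Both dendrograms rest on the fact that the union of two overlapping strong sets is strong. The authors of [1] note this resemblance but treat the two problems as different.

We ask why both methods work and which other methods do. Each compares a coalition with its parts, and they differ only in how the worths of the parts are pooled. Over the class of pooling operations in Definition 1, we obtain three results.

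1. An operation always yields a dendrogram if and only if it is 1-Lipschitz (Theorem 1).
2. The same condition separates polynomial from exponential query complexity (Theorem 2).
3. On graphs with polynomially bounded nonnegative integer weights, the $\ell_p$ rule for a fixed integer $p\ge2$ is solvable in randomized almost-linear time (Theorem 3).

In particular, one can maximize the sum of the $p$-th powers of the positive net worths over all partitions. We know of no earlier polynomial algorithm for this problem with $1<p<\infty$. By contrast, minimizing the $\ell_p$ norm of the cut values in a multiway cut is NP-hard [5].

Several earlier ideas enter. For cut functions, the cohesive sets of the maximum rule are the extreme or solid sets of [6]. Functions that are supermodular only on their indecomposable sets appear in connectivity augmentation [7]. Associative 1-Lipschitz operations are known in probability as associative copulas [8], [9]. Our general algorithm extends the incremental algorithm for the Dilworth truncation (see [3]), and our lower bound uses the usual device of hiding one set in a symmetric function, as in [10].

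On graphs, the case $p=1$ was solved in $nm^{1+o(1)}$ time in [11] and then in almost-linear time in [12]. The latter builds on the arborescence sampler of Fleischmann, Li, Saranurak and Wang [13], which we use as a black box. The analysis in [12] adds up crossing edges over all blocks, which relies on the objective being linear. We use a scaling argument and a recursion instead.

Section II defines the rules. Section III characterizes those that give dendrograms, and Section IV treats their computation. Section V gives an example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

A *convex game* on a set $V$ of $n$ players is a supermodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. Given a threshold $\alpha\in\mathbb R$, charge a coalition $\alpha$ for each member after the first. Its *net worth* is

$$h_\alpha(C):=g(C)-\alpha(|C|-1),\qquad C\ne\emptyset .$$

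We write $h$ when $\alpha$ is fixed. It satisfies

$$h(A)+h(B)\le h(A\cup B)+h(A\cap B)\quad\text{if }A\cap B\neq\emptyset. \tag{1}$$

Conversely, any $h$ satisfying (1) is the net worth of a convex game for all large $\alpha$. Indeed, it suffices that $\alpha\ge h(A)+h(B)-h(A\cup B)$ for all disjoint nonempty $A,B$.

**Definition 1** A *pooling operation* is a map $\oplus:\mathbb R^2\to\mathbb R$ that is continuous, nondecreasing, commutative and associative, with $a\oplus b\to a$ as $b\to-\infty$. It is *nonexpansive* if

$$(a+\delta)\oplus b\le(a\oplus b)+\delta\quad\text{for all }a,b\text{ and all }\delta\ge0. \tag{2}$$

Every pooling operation satisfies $a\oplus b\ge\max\{a,b\}$. For a partition $\mathcal P$ of a coalition, put $h[\mathcal P]:=\bigoplus_{B\in\mathcal P}h(B)$.

**Definition 2** A nonempty $C\subseteq V$ is *cohesive* if $h(C)>h[\mathcal P]$ for every partition $\mathcal P$ of $C$ with at least two blocks. The *communities* at threshold $\alpha$ are the inclusionwise maximal cohesive sets with at least two members.

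Singletons are cohesive. Two facts hold for every pooling operation.

- **(F1)** If $C$ is cohesive and $\emptyset\ne B\subsetneq C$, then $h(B)<h(C)$.
- **(F2)** Any partition can be refined into cohesive blocks without lowering its pooled value, by repeatedly splitting a block that is not cohesive. So Definition 2 need only be tested on partitions into cohesive blocks.

The main examples are $\oplus_\infty:=\max$ and, for $1\le p<\infty$,

$$a\oplus_p b:=\begin{cases}(a^p+b^p)^{1/p},&a,b\ge0,\\ \max\{a,b\},&\text{otherwise.}\end{cases}$$

All of them are nonexpansive. A set $C$ with $|C|>1$ is cohesive for $\oplus_\infty$ exactly when

$$\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}>\alpha .$$

The left side is the strength in [1, Theorem 1], so this rule gives the strong communities.

Now suppose that $g(\{i\})\ge0$ for all $i$. By (F1), sets cohesive for $\oplus_1$ have nonnegative net worth. Since (F2) also holds for ordinary addition, induction on $|C|$ shows that $C$ is cohesive for $\oplus_1$ exactly when

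$$\min_{\mathcal P:|\mathcal P|\ge2}\frac{g(C)-\sum_{B\in\mathcal P}g(B)}{|\mathcal P|-1}>\alpha .$$

This is the criterion of info-clustering, with $-g$ in the role of entropy. It is unchanged when a modular function is added to $g$, so the sign assumption costs nothing here.

## III. Main results

### A. Characterization of the hierarchical rules

**Theorem 1** *For a pooling operation $\oplus$, the following are equivalent.*

1. *$\oplus$ is nonexpansive.*
2. *In every convex game, the communities at each threshold are pairwise disjoint.*
3. *In every convex game, any two communities, at the same or different thresholds, are disjoint or nested.*

The proof uses two lemmas. The first contains the union properties of both [1] and [2].

**Lemma 1** *Let $\oplus$ be nonexpansive. If $A$ and $A'$ are cohesive and intersect, then $C:=A\cup A'$ is cohesive.*

PROOF We use induction on $|C|$. Let $\mathcal P$ be a partition of $C$ into at least two cohesive blocks.

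Suppose first that every block meets $A$. By (F1), $\delta_B:=h(B)-h(B\cap A)\ge0$ for each block $B$. Add the blocks to $A$ one at a time, applying (1) each time. This gives

$$h(C)\ge h(A)+\sum_{B\in\mathcal P}\delta_B>\bigoplus_{B\in\mathcal P}h(B\cap A)+\sum_{B\in\mathcal P}\delta_B\ge h[\mathcal P].$$

The strict inequality holds because $A$ is cohesive, and the last one follows from (2). The same argument applies if every block meets $A'$.

Otherwise some block misses $A$. Let $U\ne C$ be the union of the blocks that meet $A$. It arises from $A$ by adding these blocks one at a time, so it is cohesive by induction. Replacing these blocks by $U$ therefore does not lower the pooled value. The new partition has at least two blocks, all cohesive and all meeting $A'$, so the first case applies. ■

**Lemma 2** *Let $\oplus$ be nonexpansive and $|C|>1$. There is a real number $\sigma_\oplus(C)$ such that $C$ is cohesive exactly when $\alpha<\sigma_\oplus(C)$.*

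PROOF Lowering $\alpha$ by $\delta$ raises $h(C)$ by $\delta(|C|-1)$. By (2), it raises $h[\mathcal P]$ by at most $\delta(|C|-|\mathcal P|)$. So for $|\mathcal P|\ge2$, the continuous function $h_\alpha(C)-h_\alpha[\mathcal P]$ decreases in $\alpha$ at rate at least one. It has a unique zero, and $\sigma_\oplus(C)$ is the smallest of these zeros over $\mathcal P$. ■

PROOF OF THEOREM 1 Assume statement 1. Let $C_1,C_2$ be intersecting communities at thresholds $\alpha_1\le\alpha_2$. By Lemmas 1 and 2, $C_1\cup C_2$ is cohesive at $\alpha_1$. Maximality gives $C_2\subseteq C_1$, which proves statement 3. Statement 3 implies statement 2, since distinct maximal sets are not nested.

Finally, suppose that $(a+\delta)\oplus b>(a\oplus b)+\delta$ for some $\delta>0$. Choose $\varepsilon>0$ smaller than the difference of the two sides. On three players, set

$$h(2)=a,\qquad h(3)=b,\qquad h(12)=a+\delta,$$
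$$h(23)=(a\oplus b)+\varepsilon,\qquad h(123)=(a\oplus b)+\delta+\varepsilon .$$

Take $h(1)$ so low that $h(1)\oplus a<a+\delta$, and then $h(13)$ so low that (1) holds. The sets $\{1,2\}$ and $\{2,3\}$ are cohesive. Their union is not, because $h(12)\oplus h(3)>h(123)$. So two communities overlap, and statement 2 fails. ■

### B. Representation of the communities

Let $\oplus$ be nonexpansive. By Theorem 1, the communities form a dendrogram in which a node $C$ has strength $\sigma_\oplus(C)$. Since $\oplus_p$ decreases with $p$, the strength of each coalition is nondecreasing from info-clustering at $p=1$ to strong communities at $p=\infty$.

Fix $\alpha$. By Lemma 1, the maximal cohesive subsets of any $C$ form a partition $\mathcal M(C)$. Call $C$ *settled* if $\mathcal M(C)$ consists of singletons, and put $t(X):=\bigoplus_{u\in X}h(\{u\})$. To *contract* a set is to treat it as one player. This preserves (1).

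**Proposition 1** *Let $\oplus$ be nonexpansive.*

1. *$\mathcal M(C)$ maximizes $h[\mathcal P]$ over all partitions of $C$.*
2. *$C$ is settled if and only if $h(X)\le t(X)$ for all nonempty $X\subseteq C$.*
3. *After disjoint cohesive sets are contracted, a set of players is cohesive if and only if its expansion is cohesive in the original game.*
4. *If $\oplus=\oplus_p$ with $p<\infty$ and all singletons have nonnegative net worth, then $\mathcal M(C)$ is the unique finest maximizer of $\sum_{B\in\mathcal P}\max\{h(B),0\}^p$.*

PROOF Refine any partition by (F2). Each resulting block lies in a member of $\mathcal M(C)$. Merging the blocks inside a member does not lower the pooled value, which proves part 1. In the setting of part 4, a nontrivial merge strictly raises the sum. So the refinement of any maximizer equals $\mathcal M(C)$.

For part 2, apply part 1 to $X$. The converse follows from the definition.

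For part 3, cohesion clearly survives contraction. If an expansion $X$ is not cohesive, then $\mathcal M(X)$ has at least two blocks and $h[\mathcal M(X)]\ge h(X)$. This partition splits no contracted set, so it remains available after contraction. ■

## IV. Computation of the Communities

### A. Using submodular function minimization

Here $g$ is given by an evaluation oracle, and arithmetic and $\oplus$ are exact. A minimization call returns the smallest minimizer of a submodular function. This takes polynomially many evaluations and operations [14].

**Theorem 2** *Fix a pooling operation $\oplus$.*

1. *If $\oplus$ is nonexpansive, the communities at any given threshold can be found with at most $2n-2$ minimization calls.*
2. *Otherwise, deciding whether a community exists at a given threshold requires $2^{\Omega(n)}$ evaluations of $g$, even for randomized algorithms with error probability $1/3$.*

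PROOF OF PART 1 We maintain a settled set $W$ of contracted cohesive sets and insert the players one at a time. Let $c$ be the new player. For $c\in X\subseteq W\cup\{c\}$, define

$$\Gamma(X):=h(X)-t(X).$$

By (2), the increment $(t(X)\oplus h(\{u\}))-t(X)$ does not increase as $X$ grows. So $t$ is submodular on these sets and $\Gamma$ is supermodular. One call finds the smallest maximizer $X$ of $\Gamma$.

If $X=\{c\}$, then $\Gamma\le0$. By Proposition 1, $W\cup\{c\}$ is settled and the insertion is finished.

Otherwise $\Gamma(X)>0$, and we claim that $X$ is cohesive. Take a partition $\mathcal P$ of $X$ in which the block of $c$ is $Y\ne X$. Put $\gamma:=\max\{\Gamma(Y),0\}$, so that $\gamma<\Gamma(X)$. The other blocks lie in the settled set $W$. Hence

$$h[\mathcal P]\le(t(Y)+\gamma)\oplus t(X\setminus Y)\le t(X)+\gamma<h(X).$$

We contract $X$ into a new player $c$, remove its members from $W$, and repeat. There are $n-1$ calls that finish an insertion and at most $n-1$ that cause a contraction. By Proposition 1, the final players are the blocks of $\mathcal M(V)$. ■

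Part 2 is proved in the Appendix.

### B. Using maximum flows

A *graph game* has the form $g(B)=\sum_{i\in B}b_i+e(B)$, where $e(B)$ is the total weight of the edges inside $B$. Edge weights are nonnegative, and we require $b_i\ge0$.

The digraph games of [1, Eq. (17)] have this form when $\beta=1$. For $\beta<1$ they have it after a common constant is added to all $b_i$. That constant leaves the $p=1$ dendrogram unchanged and only shifts the strengths for $p=\infty$. For intermediate $p$ it is a parameter of the model.

**Theorem 3** *Fix an integer $p\ge2$. Consider a graph game with $m$ vertices and edges in total, whose weights are nonnegative integers bounded by a polynomial in $m$. Let $R$ be a positive integer with such a bound. A randomized algorithm running in $m^{1+o(1)}$ time outputs, with high probability, a tree that represents exactly the $\oplus_p$-communities at all thresholds $\alpha\in\mathbb Z/R$.*

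For the rest of this section, $\oplus=\oplus_p$ and $\eta:=1/(34p)$. An *instance* is a weighted graph on a set $U$ with vertex worths $t_u>0$ and a constant $a\ge0$. Its net worth is

$$H(X):=\sum_{u\in X}t_u+e(X)-a(|X|-1).$$

Instances are closed under restriction and under contraction of cohesive sets. Put $w(X):=\sum_{u\in X}t_u^p$. The instance is *nearly settled* if

$$H(X)\le(1+\eta)\,w(X)^{1/p}\quad\text{for all nonempty }X\subseteq U. \tag{3}$$

This property passes to subsets of $U$.

In all our instances, the data and the values of $H$ are multiples of $1/Q$ of absolute value at most $Q$, where $Q$ is polynomial in $m$. The *volume* of a vertex is one plus its degree, and $\mu\le2m$ denotes the total volume. A maximum flow on a network of size $\tilde O(\mu)$ takes $\mu m^{o(1)}$ time [15].

The next three lemmas are proved in the Appendix.

**Lemma 3** *Computing $\mathcal M(V)$ at one threshold $\alpha\ge0$ in $\mathbb Z/R$ reduces to computing $\mathcal M(U)$ for $O(\log m)$ nearly settled instances.*

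**Lemma 4** *Given an instance, a set $W\subseteq U$ and $c\in W$, one can decide in $\mu m^{o(1)}$ time whether some $X$ with $c\in X\subseteq W$ has $H(X)>w(X)^{1/p}$. If $W\setminus\{c\}$ is settled, one can find $\mathcal M(W)$ in the same time.*

**Lemma 5** *Given a nearly settled instance and an integer $k\ge2$, one can sample in $\mu m^{o(1)}$ time a* probe*. It consists of a set $S\subseteq U$ with $|S|\le k$ and disjoint* regions *of volume at most $\mu/k$ each. For every fixed cohesive $X$ with $|X|\ge2$,*

$$\Pr[X\text{ meets }S\text{ or lies in a region}]\ge\pi,$$

*where $\pi=\Theta(1/\log m)$ does not depend on $X$.*

These lemmas give a recursive algorithm for nearly settled instances. Set $k:=\lceil2^{\sqrt{\log_2m}}\rceil$ and $N:=\Theta(\pi^{-1}\log m)$, with a sufficiently large constant. If $\mu\le k$, insert the vertices one at a time by Lemma 4. Otherwise proceed as follows.

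1. Sample $N$ probes, and compute $\mathcal M$ recursively on every region. Repeatedly unite any two returned sets that intersect, and contract the resulting sets. Let $W$ be the set of players after contraction.
2. While $W$ is not settled, find a cohesive subset of $W$ with at least two members, remove it from $W$, and put it aside.
3. Contract each set that was put aside. Insert these sets into $W$ one at a time by Lemma 4.

**Lemma 6** *This algorithm can be implemented to return $\mathcal M(U)$ in $m^{1+o(1)}$ time with high probability.*

PROOF Assume that the recursive answers are correct. By Lemma 1, every set contracted in Step 1 is cohesive. So by Proposition 1, Steps 2 and 3 produce $\mathcal M(U)$. It remains to implement Step 2 and bound the time.

*Effect of Step 1.* Call a cohesive $X\subseteq U$ with $|X|\ge2$ *local* if it lies in a region of a probe with probability at least $\pi/2$. There may be exponentially many local sets. However, some $|U|-1$ or fewer of them already generate the connected components of the hypergraph of all local sets. Fix such a subfamily before sampling.

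With high probability, each member of the subfamily lies in a region of one of the $N$ probes, and hence in a returned set. In that event *every* local set lies inside a single contracted player.

Now take any cohesive subset of $W$ with at least two members. Its expansion is cohesive by Proposition 1, and it is not local. By Lemma 5,

$$\text{it meets the set }S\text{ of a fresh probe of }U\text{ with probability at least }\pi/2. \tag{4}$$

Since $|S|\le k$, there are at most $2k/\pi$ pairwise disjoint such subsets. This bounds the number of iterations in Step 2 and of insertions in Step 3.

*Implementation of Step 2.* To test whether $W'\subseteq W$ is settled, draw $N$ fresh probes of $U$. Apply the decision procedure of Lemma 4 to every player of $W'$ that contains a vertex of one of the sets $S$. If $W'$ is settled, all answers are negative. If it is not, fix a cohesive subset with at least two members. By (4), some answer is positive with high probability.

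Subsets of a settled set are settled. So if $W$ is not settled, binary search over the prefixes of any ordering finds a settled prefix $W'$ and a next player $c$ such that $W'\cup\{c\}$ is not settled. Lemma 4 then supplies the required cohesive set.

*Running time.* Apart from its recursive calls, a call takes time $k^2\mu m^{o(1)}=\mu m^{o(1)}$. Each recursive instance has volume at most $\mu/k$, so the depth is $O(\sqrt{\log m})$. The total volume grows by a factor of at most $N=O(\log^2m)$ per level. The total time is therefore $N^{O(\sqrt{\log m})}m^{1+o(1)}=m^{1+o(1)}$. A union bound over all calls and tests completes the proof. ■

PROOF OF THEOREM 3 For $\alpha<0$, the set $V$ is cohesive for $\oplus_1$ and hence for $\oplus_p$. For $\alpha\ge g(V)$ there is no community. Polynomially many thresholds of $\mathbb Z/R$ remain, and we bisect their range, as in [12].

Solve the middle threshold by Lemmas 3 and 6. For the higher thresholds, recurse separately on each block. For the lower thresholds, recurse on the graph with the blocks contracted. Lemma 2 and Proposition 1 justify both steps. At a lower threshold $\alpha$, the contracted game is again a graph game, in which a block $B$ has vertex weight $h_\alpha(B)\ge0$.

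Discard subproblems with one vertex. Each edge passes to at most one subproblem, and the sum of $|U|-1$ over the subproblems does not increase. Thus each of the $O(\log m)$ levels has total size $O(m)$. The blocks found form the required tree. ■

## V. Discussions

The intermediate rules can find communities that neither known method finds at any threshold. Take $b=0$ on seven vertices, with these edges.

| Edge | {1,2} | {2,3} | {3,4} | {1,5} | {6,7} |
|---|---|---|---|---|---|
| Weight | 20 | 7 | 12 | 8 | 20 |

Let $C=\{1,2,3,4\}$.

- For $p=1$, the set $C$ has strength $7$ and $\{1,2,5\}$ has strength $8$. By Lemma 1, $C$ is never maximal.
- For $p=\infty$, the set $C$ has strength $9.5$ and the disconnected set $\{1,2,6,7\}$ has strength $10$. Again $C$ is never maximal.
- For $p=2$ and $\alpha=9$, the pairs $\{1,2\}$, $\{3,4\}$ and $\{6,7\}$ are cohesive, with net worths $11$, $3$ and $11$. Since $h(C)=12>\sqrt{11^2+3^2}$, the set $C$ is cohesive. The contracted players $C$, $\{5\}$ and $\{6,7\}$ form a settled set, so $C$ is a community.

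Theorem 3 is narrower than Theorems 1 and 2. It covers neither $p=\infty$ nor non-integer $p$. Its strengths can be irrational, which is why we state it for a grid of thresholds. Its running time is an asymptotic bound, and we make no claim about performance in practice.

## VI. Conclusions

Strong communities and info-clustering are two members of one family of rules. Among pooling operations, the 1-Lipschitz condition is necessary and sufficient both for a dendrogram and for computing communities with polynomially many evaluations. On graphs with polynomially bounded nonnegative integer weights, the new $\ell_p$ rules with fixed integer $p\ge2$ also admit randomized almost-linear algorithms. Whether every nonexpansive rule does so remains open.

## VII. Appendix

### Proof of Theorem 2, part 2

*Structure of the operation.* Extend $\oplus$ to $[-\infty,\infty]$, with $-\infty$ neutral and $+\infty$ absorbing. The extension is monotone and separately continuous, hence continuous. Up to a change of coordinates it is a continuous triangular conorm.

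The representation theorem of Mostert–Shields and Ling [9, Ch. 5] therefore gives disjoint open intervals $(l,r)$, possibly unbounded, with the following property. Each interval has a continuous strictly increasing map $\phi:[l,r]\to[0,\infty]$ with $\phi(l)=0$, and

$$a\oplus b=\phi^{-1}\big(\min\{\phi(a)+\phi(b),\phi(r)\}\big)\quad\text{for }a,b\in(l,r).$$

If $a$ and $b$ share no such interval, then $a\oplus b=\max\{a,b\}$.

Suppose that every $\phi^{-1}$ were concave on $(0,\phi(r))$. For $b\in(l,r)$, the continuous function $a\mapsto(a\oplus b)-a$ would be nonincreasing on $(l,r)$. It equals $b-a$ for $a\le l$ and zero for $a\ge r$. For $b$ in no interval, it equals $\max\{b-a,0\}$. So (2) would hold.

Hence some $\psi:=\phi^{-1}$ is not concave. Choose $0<z_0<z_1<\phi(r)$ such that

$$T(x):=\psi\big(z_0+x(z_1-z_0)\big),\qquad 0\le x\le1,$$

lies strictly below its chord $\ell$ somewhere. For a small $\kappa>0$, it also lies somewhere strictly below the strictly convex function $q(x):=\ell(x)-\kappa x(1-x)$.

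Let $j\in\{0,\dots,n\}$ maximize $q(j/n)-T(j/n)$, and call the maximum $\nu$. The function $q-T$ is continuous, is positive somewhere, and vanishes at $0$ and $1$. So there is an $\varepsilon>0$, independent of $n$, such that $\nu>0$ and $\varepsilon n\le j\le(1-\varepsilon)n$ for all large $n$.

*The games.* Take a player $c$ and $n$ further players. For each nonempty set $Y$ of the further players, define

$$h(\{c\})=T(0),\qquad h(Y\cup\{c\})=q(|Y|/n)-\nu,$$
$$h(Y)=\psi\Big(\frac{z_1-z_0}{n}\Big)-\Lambda(|Y|-1),$$

where $\Lambda>0$ is large. Condition (1) is equivalent to the inequalities

$$h(S\cup\{u\})+h(S\cup\{v\})\le h(S)+h(S\cup\{u,v\})$$

for nonempty $S$ and distinct $u,v\notin S$. There are three cases.

- If $c\in S$, the inequality is strict, because $q$ is strictly convex and $T(0)>q(0)-\nu$.
- If $c\in\{u,v\}$, it is strict for large $\Lambda$.
- Otherwise it is an equality.

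We have $t(Y\cup\{c\})=T(|Y|/n)$. Thus $h(X)\le t(X)$ for every nonempty $X$, and there is no community. Equality holds when $X=Y\cup\{c\}$ with $|Y|=j$.

Now choose any $Y^*$ of size $j$, and raise only $h(Y^*\cup\{c\})$ by a small amount. All inequalities involving $c$ were strict, so (1) still holds. Every nontrivial partition of $Y^*\cup\{c\}$ has pooled value at most $t(Y^*\cup\{c\})$. So this set is now cohesive, and a community exists. One large $\alpha$ realizes all these functions as net worths of convex games.

Choose $Y^*$ uniformly at random. An algorithm behaves identically on the two games until it evaluates $Y^*\cup\{c\}$. To separate them with error at most $1/3$, it needs at least $\binom nj/3\ge2^{\varepsilon n}/3$ evaluations. ■

### Proof of Lemma 3

Since $\oplus_p$ is homogeneous, we may clear denominators. Then $h$ is integer-valued and at most some polynomially bounded $M\ge1$. For $\theta>0$, the function $h+\theta$ is the net worth of an instance with $t_i=b_i+\theta$ and $a=\alpha+\theta$. By (F1), any set $B$ that is cohesive for some $h+\theta$ has $h(B)\ge0$.

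*Lowering $\theta$ preserves cohesion.* Let $C$ be cohesive for $h+\theta$, and let $0\le\theta'<\theta$. Take a nontrivial partition of $C$ into blocks cohesive for $h+\theta'$. Each block has $0\le h(B)<h(C)$, so

$$\sum_B\Big(\frac{h(B)+\theta'}{h(C)+\theta'}\Big)^p\le\sum_B\Big(\frac{h(B)+\theta}{h(C)+\theta}\Big)^p<1 .$$

By (F2), $C$ is cohesive for $h+\theta'$.

*The two ends.* For $\theta_0:=2pM$, we have $(M+\theta_0)^p<2\theta_0^p$. So $V$ is settled for $h+\theta_0$.

For $\theta_*:=1/(2np(M+1)^{p-1})$, the functions $h+\theta_*$ and $h$ have the same cohesive sets. One direction was just shown. For the other, let $C$ be cohesive for $h$, and take a nontrivial partition with all $h(B)\ge0$. Integrality gives $h(C)^p\ge\sum_Bh(B)^p+1$. Adding $\theta_*$ to each $h(B)$ raises the sum by at most $1/2$.

*The stages.* Choose $\theta_0>\theta_1>\dots>\theta_J=\theta_*$ with $\theta_{i-1}\le(1+\eta)\theta_i$, with $J=O(\log m)$, and with a polynomially bounded common denominator.

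At stage $i$, contract the maximal cohesive sets of $h+\theta_{i-1}$. They are cohesive for $H:=h+\theta_i$, so Proposition 1 allows this. The contracted players are settled for $h+\theta_{i-1}$. Hence every nonempty set $X$ of them satisfies

$$H(X)\le h(X)+\theta_{i-1}\le\Big(\sum_{u\in X}(h(u)+\theta_{i-1})^p\Big)^{1/p}\le(1+\eta)\,w(X)^{1/p}.$$

So the contracted instance is nearly settled. Solving it completes stage $i$, and stage $J$ yields $\mathcal M(V)$. ■

### Proof of Lemma 4

Consider $\Phi(X):=\max\{H(X),0\}^p-w(X)$ on the sets with $c\in X\subseteq W$. The decision problem asks whether $\max\Phi>0$. If $W\setminus\{c\}$ is settled, then $\mathcal M(W)$ consists of the block of $c$ and singletons. By part 4 of Proposition 1, that block is the unique smallest maximizer of $\Phi$. It therefore suffices to compute a chain of sets containing every inclusionwise minimal maximizer.

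Let $X^*$ be such a maximizer. Since $\Phi(X^*)\ge\Phi(\{c\})=0$, we have $x:=H(X^*)>0$. Put $s:=px^{p-1}$. By convexity,

$$\Phi(X)-\Phi(X^*)\ge\big(sH(X)-w(X)\big)-\big(sH(X^*)-w(X^*)\big).$$

So $X^*$ maximizes $H-w/s$, and every maximizer of $H-w/s$ maximizes $\Phi$. Thus $X^*$ is the smallest maximizer $X_s$ of $H-w/s$.

Each $X_s$ is given by a minimum cut, and these sets increase with $s$ [16]. There are at most $Q^2$ candidates for $x$, and we bisect their range. Between two known sets $X_s\subseteq X_{s'}$, only the vertices of $X_{s'}\setminus X_s$ are undecided. Their edges to $X_s$ can be absorbed into vertex weights. So each of the $O(\log m)$ bisection levels needs cuts of total size $O(\mu)$. Finally, evaluate $\Phi$ along the chain in linear time. ■

### Proof of Lemma 5

We use two known tools.

*Edge splitting.* Let $F(Z)=\sum_{u\in Z}d_u-e(Z)$, with $F(\emptyset)=0$. By max-flow min-cut, one maximum flow splits the weight of each edge between its ends so that the resulting vertex loads $\lambda_u$ satisfy

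$$\sum_uy_u=-\min_ZF(Z),\qquad y_u:=\max\{\lambda_u-d_u,0\}.$$

Regard the share of an edge $uv$ assigned to $u$ as the capacity of an arc $v\to u$. If $\rho(Z)$ is the capacity entering $Z$, then $F(Z)=\rho(Z)+\sum_{u\in Z}(d_u-\lambda_u)$. In particular, $\sum_{u\in Z}y_u\ge-F(Z)$. If $F\ge0$, add a root with an arc of capacity $d_u-\lambda_u\ge0$ to each $u$. Then $F(Z)$ is exactly the capacity entering $Z$.

*Arborescence sampling* [13, Lemma 2.2]. Let $T$ be a spanning arborescence, and let the vector $q$ dominate a convex combination of spanning arborescences with the same root. With one maximum flow of near-linear size and near-linear additional time, one can sample a spanning arborescence $T'$ with $\mathbb E[\mathbf 1_{T'}]\le(\mathbf 1_T+q)/2$.

Fix $L=\Theta(\log m)$ rational *scales*, with polynomially bounded numerators and denominators, such that every number in $[1/Q,Q]$ lies in $[\tau,(1+\eta)\tau]$ for some scale $\tau$. A probe chooses $\tau$ uniformly and computes

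$$K:=a-(1+\eta)(1-1/p)\tau .$$

Fix a cohesive $X$ with $|X|\ge2$. With probability at least $1/L$, we have $\tau\le H(X)\le(1+\eta)\tau$. Assume this holds. Cohesion then gives $w(X)<(1+\eta)^p\tau^p$. Put $f(Z):=\sum_{u\in Z}(a-t_u)-e(Z)$, which equals $a-H(Z)$ for nonempty $Z$.

*Case 1: $K\ge16\eta\tau$.* Define

$$F(Z):=f(Z)+\frac{(1+\eta)\,w(Z)}{p\,\tau^{p-1}} .$$

Concavity gives $w^{1/p}\le(1-1/p)\tau+w/(p\tau^{p-1})$. With (3), this shows that $F(Z)\ge K$ for all nonempty $Z$. On the other hand, using $(1+\eta)^{p+1}\le1+2(p+1)\eta$,

$$F(X)-K\le\tau\Big((1+\eta)\big(1-\tfrac1p\big)-1+\tfrac{(1+\eta)^{p+1}}p\Big)\le4\eta\tau\le K/4 .$$

Represent $F$ by a rooted digraph, and let $q$ be its capacities divided by $K$. All rooted cuts have capacity at least $K$. So by Edmonds' theorem [17], $q$ dominates a convex combination of spanning arborescences.

Start from any arborescence and apply the sampler $\lceil\log_2(4|U|)\rceil$ times. The expected number of arcs entering $X$ is then at most $F(X)/K+1/4\le3/2$. At least one arc always enters $X$, so exactly one does with probability at least $1/2$. In that event $X$ is connected in the forest obtained by deleting the root.

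In this forest, repeatedly take a deepest vertex whose remaining subtree has volume greater than $\mu/k$. Put it in $S$, make its child subtrees regions, and delete its subtree. When no such vertex remains, make the remaining trees regions. Then $|S|\le k$, and every connected set meets $S$ or lies in a region.

*Case 2: $K<16\eta\tau$.* Here $a\le(1-1/p+17\eta)\tau=(1-\frac1{2p})\tau$. Define instead

$$F(Z):=f(Z)+\frac{w(Z)}{8p\,\tau^{p-1}} .$$

Since $w(X)\le2\tau^p$, we get $F(X)\le-\frac\tau{2p}+\frac\tau{4p}=-\frac{\tau}{4p}$.

For any nonempty $Z$, write $z=w(Z)^{1/p}$. By (3) and $a\ge0$,

$$F(Z)\ge-2z+\frac{z^p}{8p\,\tau^{p-1}} .$$

Since $p\ge2$, the right side is nonnegative for $z\ge16p\tau$. Hence $\min F\ge-32p\tau$.

Apply edge splitting to $F$. Let $S$ consist of one vertex drawn with probability proportional to $y_u$, or let $S$ be empty if $y=0$. Use no regions. The vertex lies in $X$ with probability at least

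$$\frac{\tau/(4p)}{32p\tau}=\frac1{128p^2}.$$

In both cases the lemma holds with $\pi=1/(128p^2L)$. ■
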